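\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{tikz}
  \usetikzlibrary{arrows,automata,shapes}
\usepackage{cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\infpcO}{\overline{\inf}{\,\textrm{O}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{State Complexity of Infimal Observable Superlanguages: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  A specification that is not observable can be approximated from above by its infimal prefix-closed and observable superlanguage. Masopust proved that if the specification is marked by an incomplete DFA with $n\ge 2$ states, then this superlanguage, taken wrt $\Sigma^*$, needs at most $2^n+1$ states, and that at least $\frac34\cdot 2^n-1$ states may be needed for a projection from three events to two. We give a short, self-contained proof of both bounds. The upper bound, improved to $2^n-1$, is derived from the definition of observability. The lower bound uses an automaton that is a single cycle. Its state estimates form a shift register, which we fill, write and read by explicit strings. It follows that the worst case is exactly $\frac34\cdot 2^n-1$ for projections and exactly $2^n-1$ for masks, attained with three and four events, respectively.
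\end{abstract}

\section{Introduction}
  \IEEEPARstart{A}{supervisor} with partial observation must make the same decision after any two strings that look alike. Observability expresses this constraint as a property of languages~\cite{Cieslak88,LinW88}. If a specification $K\subseteq\Sigma^*$ lacks the property, one may replace it by its least prefix-closed and observable superlanguage. Rudie and Wonham~\cite{RudieWonham1990} and Kumar and Shayman~\cite{KumarS98} have given formulae for this language. In them, the plant enters only through a final intersection, so the essential case is that of the plant language $\Sigma^*$.

  Masopust~\cite[Theorems~7 and~8]{Masopust18} has determined how large a deterministic finite automaton (DFA) for the superlanguage can be. If $K$ has a DFA with $n$ states, then $2^n+1$ states suffice for every observation mask. For every $n\ge2$, at least $\frac34\cdot2^n-1$ states are needed in the worst case, already for the projection from $\{a,b,c\}$ to $\{a,b\}$.

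  His proof, the only one we know, rewrites the formulae by means of right quotients, a primed copy of the alphabet and two auxiliary masks. The result is turned into a nondeterministic automaton, which is determinized, given a new initial state, and pruned. For the lower bound, small subsets are reached one by one, larger ones by an induction on cardinality with two cases, and a remaining family by a further argument.

  \paragraph*{Our contribution}
  We reprove both bounds, with the same alphabet, projection and range of $n$ in the lower bound. The upper bound takes one lemma, proved from the definition of observability. The main simplification is a new witness for the lower bound. Starting from the set of all states, we reach each of the required subsets by spelling out its characteristic vector, with $a$ for one and $b$ for zero. This replaces the induction on cardinality and all its cases. As a by-product, we close the gap between the two bounds, both for projections and for masks. The separate result of~\cite{Masopust18} on supremal prefix-closed sublanguages of nondeterministic automata is not considered here.

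\section{Preliminaries}
  As in~\cite{Masopust18}, a DFA $\A=(Q,\Sigma,\delta,q_0,F)$ may be incomplete, that is, $\delta$ is a partial function. It {\em generates\/} the language $L(\A)$ of all strings $s$ for which $\delta(q_0,s)$ is defined, and it {\em marks\/} those with $\delta(q_0,s)\in F$. We write $\overline K$ for the set of prefixes of the strings of $K$, and $\eps$ for the empty string.

  The {\em state complexity\/} of a regular language is the least number of states of a DFA marking it. Two states are {\em distinguishable\/} if some string is marked from exactly one of them. If a DFA has $k$ reachable, marked and pairwise distinguishable states, then its marked language has $k$ distinct nonempty left quotients, and so has state complexity at least $k$.

  A {\em mask\/} is a map $P\colon\Sigma\to\Delta\cup\{\eps\}$, applied to strings event by event. It is a {\em projection\/} if $\Delta\subseteq\Sigma$ and $P$ fixes the events of $\Delta$ and erases the others. A prefix-closed language $L$ is {\em observable\/} wrt $\Sigma^*$ and $P$ if, for all $s,t\in L$ and $e\in\Sigma$,
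  \[
    P(s)=P(t) \text{ and } te\in L \quad\text{imply}\quad se\in L\,.
  \]
  The least prefix-closed and observable language containing $K$ is denoted by $\infpcO(K,\Sigma^*,P)$.

\section{Known and Preliminary Results}
  The superlanguage is obtained by allowing an event whenever it is possible in some state consistent with the observation. This idea is known. It is the formula of~\cite{RudieWonham1990,KumarS98} read one event at a time, and it corresponds to the permissive control law discussed by Komenda~\cite{Komenda03}. The sets of consistent states are those of the usual observer~\cite{CL08}. We prove what we need directly.

  Let $\A=(Q,\Sigma,\delta,q_0,F)$ mark $K\neq\emptyset$. After deleting the states from which no marked state is reachable, we have $L(\A)=\overline K$. For $X\subseteq Q$ and $s\in\Sigma^*$, let
  \[
    R(X,s)=\{\delta(q,t)\mid q\in X,\ t\in\Sigma^*,\ P(t)=P(s)\}\,,
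  \]
  where undefined values are omitted. The set $E(s)=R(\{q_0\},s)$ is the {\em estimate\/} after $s$. For $e\in\Sigma$, a string has image $P(se)$ if and only if it is a string with image $P(s)$ followed by a string with image $P(e)$. Hence $E(se)=R(E(s),e)$.

  Call an event $e$ {\em enabled\/} in $X$ if $\delta(q,e)$ is defined for some $q\in X$. The {\em estimate automaton\/} $\B$ is the DFA over $\Sigma$ whose states are the nonempty subsets of $Q$, all of them marked. Its initial state is $E(\eps)$. It has an $e$-transition from $X$ exactly when $e$ is enabled in $X$, and the transition goes to $R(X,e)$, which is then nonempty. Thus every $s\in L(\B)$ leads to the state $E(s)$.

  \begin{lem}\label{lemB}
    For every nonempty regular language $K$ and every mask $P$, the DFA $\B$ marks $\infpcO(K,\Sigma^*,P)$.
  \end{lem}
  \begin{IEEEproof}
    The marked language $M=L(\B)$ is prefix-closed and contains $\eps$. For $s\in M$, we have $se\in M$ if and only if $e$ is enabled in $E(s)$, that is,
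    \begin{equation}\label{eqM}
      se\in M \iff te\in\overline K \text{ for some $t$ with } P(t)=P(s)\,.
    \end{equation}
    Taking $t=s$ gives $\overline K\subseteq M$ by induction on length. The right-hand side depends only on $P(s)$ and $e$, so $M$ is observable.

    Let $L\supseteq K$ be prefix-closed and observable. Then $\eps\in\overline K\subseteq L$. If $se\in M$ and $s\in L$, the string $t$ of~\eqref{eqM} satisfies $t,te\in L$, and observability gives $se\in L$. Hence $M\subseteq L$ by induction on length.
  \end{IEEEproof}

\section{Deterministic State Complexity}
  The upper bound is now a matter of counting.

  \begin{thm}[Upper bound]\label{thmUpper}
    If $K\subseteq\Sigma^*$ is nonempty and has a DFA with $n$ states, then, for every mask $P$, the state complexity of $\infpcO(K,\Sigma^*,P)$ is at most $2^n-1$.
  \end{thm}
  \begin{IEEEproof}
    The states of the DFA of Lemma~\ref{lemB} are the nonempty subsets of a set with at most $n$ elements.
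  \end{IEEEproof}

  We also recover the running time $O(2^n)$ of~\cite{Masopust18} for a fixed alphabet, counting an operation on an $n$-bit state name as one step. The sets $R(\{q\},e)$ are found in polynomial time by graph search. For each larger set $X\cup\{q\}$, both $R(X\cup\{q\},e)$ and the set of enabled events are the unions of the entries already computed for $X$ and $\{q\}$.

  We turn to the lower bound. From the witness of~\cite{Masopust18} we keep the cyclic event $a$, the single $c$-transition and the test strings $a^ic$. We change the event $b$ so that it follows the same cycle, with one transition missing. The estimates then behave as a shift register, much as in the textbook subset construction for the language ``the $n$th symbol from the end is $a$''.

  \begin{thm}[Lower bound]\label{thmLower}
    Let $\Sigma=\{a,b,c\}$, and let $P$ be the projection onto $\{a,b\}$. For every $n\ge2$, there is a prefix-closed language $K_n\subseteq\Sigma^*$ of state complexity $n$ such that every DFA for $\infpcO(K_n,\Sigma^*,P)$ has at least $\frac34\cdot2^n-1$ states.
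  \end{thm}
  \begin{IEEEproof}
    Let $K_n$ be marked by the DFA $\A_n$ of Fig.~\ref{figA}. Its states are $0,\ldots,n-1$, all marked, and $0$ is initial. Every transition from state $i$ goes to $(i-1)\bmod n$. Event $a$ is defined in all states, $b$ in all states except $0$, and $c$ only in state $1$. All states are reachable, and $a^ic$ is marked only from state $(i+1)\bmod n$. Hence $K_n$ has state complexity $n$.

    \begin{figure}
      \centering
      \begin{tikzpicture}[->,>=stealth,shorten >=1pt,auto,node distance=1.7cm,
        state/.style={ellipse,minimum size=7mm,draw=black,initial text=},
        every node/.style={font=\small}]
        \node[state,initial,accepting] (0) {$0$};
        \node[state,accepting] (m) [right of=0] {$n-1$};
        \node (d) [right of=m] {$\cdots$};
        \node[state,accepting] (2) [right of=d] {$2$};
        \node[state,accepting] (1) [right of=2] {$1$};
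        \path
          (0) edge node {$a$} (m)
          (m) edge node {$a,b$} (d)
          (d) edge node {$a,b$} (2)
          (2) edge node {$a,b$} (1)
          (1) edge[bend left=25] node[above] {$a,b,c$} (0);
      \end{tikzpicture}
      \caption{The cycle $\A_n$; event $c$ is unobservable}
      \label{figA}
    \end{figure}

    Write a set of states as a bit vector $x=x_0x_1\cdots x_{n-1}$, where $x_i=1$ means that $i$ is in the set. Closing a set under the only unobservable transition, from $1$ to $0$, replaces its first bit by the maximum of its first two bits. Denote this operation by $\cl$, and call $x$ {\em closed\/} if $\cl(x)=x$, that is, if $x$ does not begin with $01$. There are $\frac34\cdot2^n-1$ nonzero closed vectors. By Lemma~\ref{lemB}, it suffices to show that they are reachable and pairwise distinguishable in the estimate automaton $\B_n$ of $\A_n$.

    For a closed set $X$ and $e\in\{a,b\}$, the set $R(X,e)$ is obtained by applying $e$ to $X$ and closing the result. So, from a nonzero closed vector, $\B_n$ has the transitions
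    \begin{equation}\label{eqShift}
      \begin{aligned}
        x_0x_1\cdots x_{n-1} &\xrightarrow{\ a\ } \cl(x_1\cdots x_{n-1}\,x_0)\,,\\
        x_0x_1\cdots x_{n-1} &\xrightarrow{\ b\ } \cl(x_1\cdots x_{n-1}\,0)\,,
      \end{aligned}
    \end{equation}
    the latter provided that its target is nonzero. Event $c$ is enabled if and only if the second bit is $1$.

    {\em Filling.} Let $m=(n-1)^2$. As $a^{n-1}c$ leads $\A_n$ from $0$ to $0$, the strings $(a^{n-1}c)^k\,a^{m-k(n-1)}$, for $0\le k<n$, belong to $K_n$. They all project to $a^m$. Their lengths $m+k$ are distinct modulo $n$, so they end in $n$ distinct states. Thus $a^m$ leads $\B_n$ to $E(a^m)=1^n$.

    {\em Writing.} Let $x$ be nonzero and closed. Starting in $1^n$, spell out $x$, using $a$ for $1$ and $b$ for $0$. When the first bit is $1$, the shifts in~\eqref{eqShift} append $1$ under $a$ and $0$ under $b$. The run is therefore
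    \[
      1^n\to 1^{n-1}x_0\to 1^{n-2}x_0x_1\to\cdots\to x_0x_1\cdots x_{n-1}\,.
    \]
    Indeed, each of these vectors begins with $1$ or equals $x$, so it is nonzero and unchanged by $\cl$. Hence $x$ is reachable.

    {\em Reading.} Apply $a$ repeatedly to $x$. Since $\cl$ can change only the first bit, the second bit after $0,1,\ldots,n-1$ steps is $x_1,\ldots,x_{n-1},x_0$, respectively. Thus, for $0\le i<n$, the string $a^ic$ is marked from $x$ if and only if $x_{(i+1)\bmod n}=1$. These strings distinguish any two nonzero closed vectors.
  \end{IEEEproof}

  Theorems~\ref{thmUpper} and~\ref{thmLower} give both bounds of~\cite{Masopust18}, and with them the worst-case state complexity $\Theta(2^n)$. The filling step is the familiar argument with cycles of lengths $n$ and $n-1$ in Wielandt's digraph; see, e.g.,~\cite{AGV13}.

  Little more is needed for the exact values. The count for projections below is the one behind Wong's bound for projected languages~\cite{Wong98}, which was refined by Jir\'askov\'a and Masopust~\cite{JiraskovaM12}.

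  \begin{cor}\label{corExact}
    Let $n\ge2$. Over all alphabets $\Sigma$ and all $K\subseteq\Sigma^*$ of state complexity $n$, the largest state complexity of $\infpcO(K,\Sigma^*,P)$ is $\frac34\cdot2^n-1$ if $P$ ranges over projections, and $2^n-1$ if $P$ ranges over masks. These values are attained with three and four events, respectively.
  \end{cor}
  \begin{IEEEproof}
    Let $P$ be a projection. If the minimal DFA for $K$ has an unobservable transition from $p$ to $q\ne p$, then every estimate containing $p$ contains $q$. This leaves at most $\frac34\cdot2^n-1$ nonempty estimates. Otherwise all unobservable transitions are self-loops, so every nonempty estimate is a singleton, and there are at most $n\le\frac34\cdot2^n-1$ of them. Lemma~\ref{lemB} and Theorem~\ref{thmLower} give the first value.

    For masks, add to $\A_n$ a self-loop under a new event $d$ in every state; the DFA stays minimal. Let $P$ fix $a$, $b$ and $d$, and let $P(c)=d$. In the estimate automaton, $a$ and $b$ now act on all nonzero vectors as in~\eqref{eqShift} without $\cl$, while $d$ acts as $\cl$. The initial state is still $\{0\}$, so $(ad)^m$ leads to $1^n$. The writing step then reaches every nonzero vector, and the reading step distinguishes them. This matches Theorem~\ref{thmUpper}.
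  \end{IEEEproof}

\section{Conclusion}
  The infimal prefix-closed and observable superlanguage wrt $\Sigma^*$ is marked by an automaton that remembers only the current state estimate. A single cycle with one unobservable transition shows that every nonempty set closed under that transition can occur as an estimate, and that no two of them can be merged. Constructing a DFA for the superlanguage therefore takes exponential time in the worst case, even for prefix-closed specifications over three events whose automata only count the length of a string modulo $n$.

\end{document}
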